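# Keep-Alive Caching with Limited History: Tight Bounds for the Exponential Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In keep-alive caching a provider pays for the time an object spends in memory and for every miss. Narayana and Kash (2023) showed that the optimal policy compares the hazard rate, conditioned on the entire request history, with the ratio of these two costs. We determine how much of that history is needed when requests follow a stationary Hawkes process with exponential excitation and known parameters. The best history-independent policy is a time-to-live (TTL) that solves one explicit equation. Its expected cost is at most $\rho^*=1.2574\ldots$ times the optimum, and no smaller constant holds for all parameters. The earlier uniform bounds were $2$ and, from work on ski rental, $1.478$. For policies that use only the last $j$ requests, the worst-case ratio is $1+\Theta(j^{-1/2})$.

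## 1 Introduction

A serverless platform answers a request quickly if the application is already in memory, and incurs a cold start otherwise. Idle memory could serve other purposes, so the platform must decide how long each application is worth holding. A common solution is a TTL, which evicts the application a fixed time after its latest request (Shahrad et al., 2020).

Narayana and Kash (2023) characterized the optimal decision. Suppose memory costs $c_p$ per unit time and a cold start costs $c_{cs}$. Their main theorem says that the application should be cached exactly when the hazard rate, given all past requests, exceeds $c_p/c_{cs}$. For a Hawkes process this gives a different window after every request. They also observed in experiments that a well-chosen TTL is nearly as good. Their worst-case guarantee for a TTL, however, is a factor of $2$.

We extend their characterization to policies that see only part of the history, and we determine what the restriction costs. Our bounds concern expected cost under a stationary Hawkes process with exponential excitation and known parameters. They are uniform over those parameters and over the costs.

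For history-independent policies the answer is exact. The best one is a TTL that can be computed without simulation, and its worst-case ratio to the optimum is $\rho^*=1.2574\ldots$. The proof compares the Hawkes process with a Poisson process whose rate has a gamma distribution.

For policies that use the last $j$ requests, we give an explicit rule with ratio at most $(1+j^{-1/2})^2$. No such policy can guarantee less than $1+\frac1{12}j^{-1/2}$. Finally, we show that two natural shortcuts, averaging the optimal windows and truncating the history, have unbounded worst-case ratios.

## 2 Related Work

We use the model of Narayana and Kash (2023). Besides the optimal policy, they give a TTL with ratio $1+(1+\tau_\emptyset c_p/c_{cs})^{-1/2}$, where $\tau_\emptyset$ is the optimal window after an isolated request. This bound holds for every realization, and it equals $2$ whenever $\tau_\emptyset=0$. Narayana and Kash (2026) learn a TTL online and compare it with the best TTL in a given set. Our results relate the best TTL to the unrestricted optimum.

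Choosing a window is a ski rental problem. Karlin et al. (1994) obtain the ratio $e/(e-1)\approx1.582$ in expectation. The closest result is that of Guo et al. (2026). In discrete time, they prove the ratio $1.47767\ldots$ for nonincreasing hazard rates, against a policy that knows those rates. Its continuous-time form covers Hawkes inter-arrivals, and it is the best earlier uniform bound that we know. Their rule needs no knowledge of the distribution, and their constant is optimal under that restriction. Our TTL uses the process parameters, as do the tuned TTLs of Narayana and Kash. Guo et al. also obtain an inverse square root rate for many tasks that share one fixed unknown success probability. In our setting the rate changes with every request.

Thresholds on the hazard rate also arise for caches of fixed capacity (Ferragut et al., 2016; Panigrahy et al., 2021; Carrasco et al., 2024). Lemma 1 below is a conditional version of this familiar argument.

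The stationary intensity and the interval distribution of the exponential Hawkes process go back to Hawkes and Oakes (1974) and Oakes (1975). We rederive the formulas we need. The gamma limit near criticality is also known (Koops et al., 2018; see also Jaisson and Rosenbaum, 2015). Our contribution is to show that this limit gives the worst case for history-independent caching, and to evaluate that worst case.

## 3 Model

**Arrivals.** Requests form a stationary Hawkes process with intensity

$$\lambda(t)=\lambda_0+Z(t),\qquad Z(t)=\sum_{t_i<t}\alpha e^{-\beta(t-t_i)},\qquad \lambda_0>0,\quad 0<\alpha<\beta. \tag{1}$$

The condition $\alpha<\beta$ is the usual one for stationarity. Write $n=\alpha/\beta$, and write $\lambda$ and $Z$ for the values at time $0$. The mean request rate is $\bar\lambda=\mathbb E\lambda=\lambda_0/(1-n)$.

**Cache Policy.** Let $A_1<A_2<\cdots$ be the ages of the past requests. A policy is a measurable function $\pi\in[0,1]$ of these ages, which gives the probability that the application is cached. It has *memory $j$* if it depends only on $A_1,\dots,A_j$. Memory $1$ means history-independent: the same keep-alive windows, with or without pre-warming, follow every request. The TTL $\tau$ is the policy $\mathbf 1\{A_1\le\tau\}$. Memory here measures the information used, not the storage needed, since $Z(t)$ can be updated recursively.

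**Cost of a Cache Policy.** We measure cost in units of $c_{cs}$ and put $c=c_p/c_{cs}$. A policy has *occupancy* $\mathbb E\pi$ and *miss rate* $\mathbb E[\lambda(1-\pi)]$. Its expected cost per unit time is

$$\operatorname{cost}(\pi)=c\,\mathbb E\pi+\mathbb E[\lambda(1-\pi)]. \tag{2}$$

Dividing by $\bar\lambda$ gives the mean cost per inter-arrival, so ratios are the same under either convention. Let $C_j(c)$ be the least cost with memory $j$, and let $C_\infty(c)$ be the least cost over all policies.

## 4 Characterization of Optimal Policies with Limited History

We first identify the optimal policy for each amount of memory, and then state the main theorem. The subsections develop its ingredients. All proofs are in the Appendix.

**Lemma 1.** *For any stationary request process with an intensity $\lambda$ of finite mean, and for $1\le j\le\infty$, let $h_j=\mathbb E[\lambda\mid (A_i)_{i\le j}]$. Then $\mathbf 1\{h_j>c\}$ is an optimal policy with memory $j$, and $C_j(c)=\mathbb E\min(c,h_j)$.*

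For $j=\infty$ we have $h_\infty=\lambda$, which is the rule of Narayana and Kash. To compare different values of $j$, define

$$\rho_j=\sup\frac{C_j(c)}{C_\infty(c)},$$

where the supremum is over all processes (1) and all $c>0$.

Let $E_1(x)=\int_x^\infty z^{-1}e^{-z}\,dz$. The function $xE_1(x)/(1-e^{-x})+\ln x$ is increasing and changes sign on $[0.47705,\,0.4771]$. Call its zero there $x_*$, and set

$$\rho^*=\frac{x_*}{1-e^{-x_*}}=\frac{-\ln x_*}{E_1(x_*)}=1.2574\ldots \tag{3}$$

**Theorem 2.** *For stationary Hawkes processes with exponential excitation,*

$$\rho_1=\rho^*,\qquad\text{and}\qquad 1+\frac1{12\sqrt j}\le\rho_j\le\Big(1+\frac1{\sqrt j}\Big)^2\quad\text{for all } j\ge1.$$

### 4.1 Mixed Poisson Process

Let $G$ have the gamma distribution with shape $k$ and scale $\theta$. Given $G$, let requests be Poisson with rate $G$. The infinite history reveals $G$, so the intensity is $G$. We mark the quantities of this process with a tilde.

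The TTL $\tau$ has occupancy $1-\tilde V(\tau)$ and miss rate $\tilde V(\tau)\tilde r(\tau)$, and $\mathbb E[G\mid A_1=\tau]=\tilde h(\tau)$, where

$$\tilde V(\tau)=(1+\theta\tau)^{-k},\qquad \tilde r(\tau)=\frac{k\theta}{1+\theta\tau},\qquad \tilde h(\tau)=\frac{(k+1)\theta}{1+\theta\tau}. \tag{4}$$

**Lemma 3.**

1. *For all $k,\theta,c>0$, we have $\tilde C_1(c)\le\rho^*\tilde C_\infty(c)$.*
2. *If $\theta=1$ and $c=x_*$, then $\tilde C_1/\tilde C_\infty\to\rho^*$ as $k\to0$.*
3. *If $\theta=1$ and $k=c=4j$, then $\tilde C_j/\tilde C_\infty\ge1+1/(12\sqrt j)$.*

### 4.2 Hawkes Process

For $\tau\ge0$ put $w=1-e^{-\beta\tau}$, and define

$$q(w)=\frac{1-(1-w)e^{nw}}{w},\qquad h(\tau)=\frac{\lambda_0+\beta(1-w)\,q'(w)}{q(w)}, \tag{5}$$

with the values at $0$ given by continuity.

**Theorem 4.** *For the process (1), $h_1=h(A_1)$. The function $h$ decreases strictly from $h(0)=\bar\lambda+\frac{\alpha(2-n)}{2(1-n)}$ to $\lambda_0$. Hence an optimal history-independent policy is the TTL $\tau_1$, where*

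1. *$\tau_1=\infty$ if $c\le\lambda_0$;*
2. *$\tau_1=0$ if $c\ge h(0)$;*
3. *$\tau_1$ is the unique solution of $h(\tau_1)=c$ otherwise.*

For example, one setting simulated by Narayana and Kash has $\lambda_0=0.01$, $\alpha=0.5$, $\beta=1$ and $c=0.1$. There $\tau_1\approx2.00$. Since $\tau_1$ is optimal, its expected cost also satisfies every bound proved for any other TTL.

To analyze $\tau_1$, we match the Hawkes process with the mixed Poisson process that has

$$k=\frac{2\lambda_0}{\alpha},\qquad\theta=\frac{\alpha}{2(1-n)}. \tag{6}$$

Both have mean rate $k\theta=\bar\lambda$. Passing to the mixed Poisson process makes the optimum cheaper and the relevant short TTLs more expensive.

**Lemma 5.** *With the parameters (6):*

1. *$\tilde C_\infty(c)\le C_\infty(c)$ for every $c>0$.*
2. *If $\beta\tau\le\ln2$ and $c\ge\tilde r(\tau)$, the TTL $\tau$ costs no more under the Hawkes process than under the mixed Poisson process.*
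3. *Fix $k$, $c$, a finite $j$, and $\theta=1$, and let $n\uparrow1$. Then $Z\to G$ in distribution, $C_\infty\to\tilde C_\infty$, and $\liminf C_j\ge\tilde C_j$.*

For long TTLs we compare miss rates instead.

**Lemma 6.** *If $\ln2\le\beta\tau_1<\infty$, the miss rate of the TTL $\tau_1$ is at most $5/4$ times that of the optimal policy.*

A bound on misses suffices because, at the worst value of $c$, the ratio of miss rates equals the ratio of costs.

### 4.3 Keep-Alive Windows from the Last $j$ Requests

Put $\omega=c/j$ and $L=\beta^{-1}\ln(1+\beta/\omega)$. We estimate the intensity by

$$\hat\lambda=\lambda_0(1-\omega L)+\sum_{i:\,A_i\le L}\Big[(\alpha+n\omega)e^{-\beta A_i}+(1-n)\omega\Big]. \tag{7}$$

Recent requests receive more weight than in (1), because they are also evidence about the requests that have been forgotten.

**Theorem 7.** *For the process (1), the policy $\mathbf 1\{\hat\lambda\ge c\}$ has memory $j$ and costs at most $(1+j^{-1/2})^2\,C_\infty(c)$.*

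Narayana and Kash use two simpler rules in their experiments. One sets the TTL to the average of the optimal windows. The other keeps only a fixed number of terms of the sum in (1). Both work well on their data, but neither has a uniform guarantee.

**Proposition 8.** *Over the processes (1) and $c>0$, each of the following has an unbounded ratio to $C_\infty(c)$:*

1. *the TTL equal to the mean optimal window after a typical request;*
2. *for any fixed $j$, the policy $\mathbf 1\{\lambda_0+\sum_{i\le j}\alpha e^{-\beta A_i}>c\}$.*

## 5 Conclusion

For a stationary exponential Hawkes process with known parameters, ignoring the history raises the optimal expected cost by less than $25.75\%$, and the constant $\rho^*$ is exact. With the last $j$ requests, the worst-case loss has order $j^{-1/2}$. Our proofs rely on exponential excitation. We leave open whether $\rho^*$ remains valid for other decreasing excitation functions, and what the exact value of $\rho_j$ is for $j\ge2$.

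## Appendix A: Omitted Proofs

We use standard facts about compensators and Palm distributions (Daley and Vere-Jones, 2008). We also use the likelihood ratio comparison: if the ratio of two densities is nondecreasing, the first has the larger mean. Decimal constants come from evaluating elementary functions and the series $E_1(x)=-\gamma-\ln x-\sum_{i\ge1}(-x)^i/(i\cdot i!)$.

### A.1 Proof of Lemma 1

For a policy with memory $j$, conditioning in (2) gives $\operatorname{cost}(\pi)=\mathbb E[c\pi+h_j(1-\pi)]$. The choice $\pi=\mathbf 1\{h_j>c\}$ minimizes the integrand pointwise. ∎

We will use the following consequence twice.

**Lemma 9.** *Suppose $\lambda$ and $h_1$ are positive and have no atoms, and that $\rho=\sup_c C_1(c)/C_\infty(c)>1$. Then the supremum is attained. At a maximizing $c$, both the occupancy and the miss rate of $\mathbf 1\{h_1>c\}$ are exactly $\rho$ times those of $\mathbf 1\{\lambda>c\}$.*

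*Proof.* For $j\in\{1,\infty\}$, Lemma 1 gives $C_j(c)/c\to1$ as $c\to0$, and $C_j(c)\to\mathbb E\lambda$ as $c\to\infty$. So the ratio tends to $1$ at both ends and has an interior maximum. Each $C_j$ is differentiable, with $C_j'(c)=\mathbb P(h_j>c)$. At the maximum, $C_1=\rho C_\infty$ and $C_1'=\rho C_\infty'$. The occupancy is $C_j'$ and the miss rate is $C_j-cC_j'$. ∎

### A.2 Proof of Lemma 3

**Part 1.** Rescale time so that $\theta=1$. Fix $k$ and suppose, for a contradiction, that $\rho=\sup_c\tilde C_1/\tilde C_\infty>\rho^*$. Let $x$ be a maximizing value of $c$, and put $m=k+1$ and $t=x/m$. Define

$$Q=\mathbb P(G>x),\qquad P=\int_0^x\frac{z^ke^{-z}}{\Gamma(m)}\,dz,\qquad p=\frac{x^ke^{-x}}{\Gamma(m)}.$$

Integration by parts gives $P+p+Q=1$.

The optimal policy has occupancy $Q>0$ and miss rate $kP$. By Lemma 9 the best TTL has positive occupancy, so $t<1$. By (4), its occupancy is $1-t^k$ and its miss rate is $kt^m$. Lemma 9 now gives

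$$\rho Q=1-t^k,\qquad \rho P=t^m,\qquad \rho p=\rho-1+t^k(1-t). \tag{8}$$

Let $\mu_m(x)$ be the mean of $1-u$ under the density proportional to $u^{m-1}e^{-xu}$ on $[0,1]$. Let $d=\mathbb E[G-x\mid G>x]$. Integration by parts gives $\mu_m(x)=1-1/t+p/P$ and $x+d-k=kp/Q$. Put $J=(1-t^k)/k=\int_t^1y^{k-1}dy$. Substituting in (8) yields

$$\rho-1=t^m\mu_m(x),\qquad \rho-t=J(t+d),\qquad \rho p=J(x+d-k). \tag{9}$$

**Case $k\ge1$.** Since $m\ge2$ and $x<m$, the function $u^{m-2}e^{-(x-2)u}$ is nondecreasing on $[0,1]$. Hence $\mu_m(x)\le\mu_2(2)=2/(e^2-3)<0.456$, and (9) gives $t^m>0.56$. With $s=1-t$, it follows that $ms\le-\ln t^m<0.58$.

The hazard rate of $G$ is nondecreasing, and at $x$ it equals $kp/(xQ)=(x+d-k)/x$. The mean residual $d$ is at most the reciprocal of this value, so $d(x+d-k)\le x$.

Since $J\le s$, (8) and (9) give

$$Jd=\rho-t-Jt\ge\tfrac14+s^2,\qquad J(x+d-k)\ge\tfrac14+0.56s.$$

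Therefore

$$(\tfrac14+s^2)(\tfrac14+0.56s)\le J^2x\le s^2mt\le0.58\,s(1-s).$$

This implies $0.83s^2-0.44s+0.0625\le0$. The discriminant of this quadratic is negative, which is a contradiction.

**Case $k<1$.** We bound $x$ from below and $d$ from above, and then apply the second identity in (9).

*Step 1: $x\ge x_k:=x_*+0.95k$.* Integrating the derivative of $u^m(1-u)e^{-xu}$ over $[0,1]$ gives

$$\mu_m(x)=\frac{1+x\mu_{m+1}(x)}{m+1+x\mu_{m+1}(x)}.$$

Suppose $x<x_k$. Then $u^ke^{-(x-x_*)u}$ is nondecreasing on $[0,1]$, so $\mu_{m+1}(x)\le\mu:=\mu_2(x_*)=0.3606\ldots$. With $t_k=x_k/m$, (9) gives

$$\rho-1\le\Psi(k):=t_k^{\,m}\,\frac{1+\mu x_k}{m+1+\mu x_k}.$$

By (3), $\Psi(0)=x_*\mu_1(x_*)=\rho^*-1$. Treating $k\in[0,1]$ as a variable, with $m=k+1$,

$$(\ln\Psi)'(k)=\Big[\ln t_k-1+\frac{0.95}{t_k}\Big]-\frac{1-\mu(0.95-x_*)}{(1+\mu x_k)(m+1+\mu x_k)}.$$

The function $t_k$ is concave in $k$ and less than $0.95$. The function $\ln y+0.95/y$ is convex and decreasing for $y<0.95$. So the bracket is convex in $k$. It equals $0.251\ldots$ at $k=0$ and $-0.006\ldots$ at $k=1$, and is therefore at most $0.26(1-k)$.

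The fraction exceeds $0.32$ at $k=0$. Relative to that point, its denominator grows by a factor of at most $(1+0.3k)(1+0.7k)\le e^k$. So the fraction is at least $0.32(1-k)$.

Thus $\Psi(k)\le\Psi(0)$, contradicting $\rho>\rho^*$. This proves $x\ge x_k$, and consequently

$$\delta:=t-x_*\ge\frac{0.47\,k}{1+k}. \tag{10}$$

*Step 2: an upper bound on $d$.* For $0\le k<1$ and $y>0$, consider the density proportional to $z^{k-1}e^{-z}$ on $z>y$. Let $d_k(y)$ be the mean of $z-y$, and let $v_k(y)\in(0,1)$ be the mean of $y/z$. Integration by parts gives $d_k=k+(1-k)v_k$. The mean residual life equation $d_k'=d_k(y+d_k-k)/y-1$ then becomes

$$v_k'=F_k(y,v_k),\qquad F_k(y,v)=v-1+\frac{v\,(v+k(1-v))}{y}.$$

Put $v_*=v_0(x_*)=e^{-x_*}/E_1(x_*)-x_*=0.5773\ldots$.

The quantity $y(1-v_0(y))/v_0(y)$ is the mean of the density proportional to $(y+s)^{-2}e^{-s}$ on $s>0$. By the likelihood ratio comparison it increases with $y$. At $x_*$ it equals $0.349\ldots$. Hence

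$$v_0(y)\le3y(1-v_0(y))\qquad\text{for }y\ge x_*.$$

For $y\ge x_*+k/3$, let $\bar v(y)=v_0(y-k/3)$. The last inequality, applied at $y-k/3$, rearranges to $\bar v'\le F_k(y,\bar v)$. Also $\partial F_k/\partial v\ge1$ for $v\ge0$. If $v_k-\bar v$ were positive at some point, it would therefore grow at least exponentially from there on. This is impossible because both functions lie in $(0,1)$. So $v_k(x)\le v_0(x-k/3)$.

Next, $y+v_0(y)=\big(\int_0^\infty e^{-s}(y+s)^{-1}ds\big)^{-1}$ is a harmonic mean of affine functions, so $v_0$ is concave. Its slope at $x_*$ is $v_*-1+v_*^2/x_*<b:=0.277$. Since $x-k/3-x_*=\delta+k(t-\frac13)\ge0$, we get $v_k(x)\le v_*+b\delta+bk(t-\frac13)$. Therefore

$$t+d\le\phi(k),\qquad \phi(\kappa):=a_0+a_1\kappa-a_2\kappa^2, \tag{11}$$

where

$$a_0=t+v_*+b\delta,\qquad a_1=1-v_*+b(x_*-\tfrac13)=0.462\ldots,\qquad a_2=b(t-\tfrac13).$$

Note that $\phi(1)=1+t$.

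*Step 3: interpolation between $k=0$ and $k=1$.* Since $0<2a_2<a_1$, on $[0,1]$ we have $0\le\phi'\le a_1$ and $\phi\ge a_0$. Hence

$$-(\ln\phi)''\le\frac{2a_2}{a_0}+\frac{a_1^2}{a_0^2}.$$

As $t$ varies, $a_2$ is affine in $a_0$, so the right side is convex in $1/a_0$. It is below $0.27$ at $t=x_*$ and below $0.29$ at $t=1$. It is therefore below $0.3$ throughout, and

$$\phi(k)\le a_0^{1-k}(1+t)^k\,e^{0.15k(1-k)}.$$

Hölder's inequality gives $J\le(-\ln t)^{1-k}(1-t)^k$. Combining these with (9) and (11),

$$\rho-t\le(-a_0\ln t)^{1-k}\,(1-t^2)^k\,e^{0.15k(1-k)}. \tag{12}$$

Put $D=\rho^*-t$, so that $0<D\le0.781-\delta$. On $[x_*,1]$, the function $t-a_0\ln t$ has second derivative $(a_0-2(1+b)t)/t^2<0$. At $x_*$ its value is $\rho^*$, by (3), and its slope is less than $-0.26$. Hence $-a_0\ln t\le D-0.26\delta$. Also $1-t^2\le\frac54-t\le D-0.0074$.

Take logarithms in (12), and use $\ln(1-z)\le-z$ and then (10):

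$$
\begin{aligned}
\frac{D}{k(1-k)}\ln\frac{\rho-t}{D}
&\le0.15(0.781-\delta)-\frac{0.26\,\delta}{k}-\frac{0.0074}{1-k}\\
&\le0.04665-\frac{0.0517}{1+k}-\frac{0.0074}{1-k}.
\end{aligned}
$$

By Cauchy–Schwarz, the last two fractions sum to at least $\frac12(\sqrt{0.0517}+\sqrt{0.0074})^2>0.049$. So $\rho-t<D$, that is, $\rho<\rho^*$. This contradiction proves Part 1.

**Part 2.** For $c=x\le1$ and $t=x/(k+1)$, we have $\tilde C_1=x(1-t^k)+kt^{k+1}$. As $k\to0$,

$$\frac{\tilde C_1}{k}\to x-x\ln x,\qquad \frac{\tilde C_\infty}{k}\to\int_0^\infty\min(x,z)\frac{e^{-z}}z\,dz=1-e^{-x}+xE_1(x).$$

By (3), the quotient of these limits at $x_*$ is $\rho^*$.

**Part 3.** Given $A_1,\dots,A_j$, the rate $G$ is gamma with shape $k+j$ and scale $1/(1+A_j)$. So $h_j=(k+j)/(1+A_j)$. The variable $1/(1+A_j)$ has the $\mathrm{Beta}(k,j)$ distribution. Thus $h_j$ has mean $k$ and variance $kj/(k+j+1)\le k/5$, and

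$$\tilde C_j=k-\tfrac12\mathbb E|h_j-k|\ge k-0.2237\sqrt k.$$

Since $k\ge4$, Stirling's bound gives

$$\tilde C_\infty=k-\frac{k^ke^{-k}}{\Gamma(k)}\le k-e^{-1/48}\sqrt{\frac k{2\pi}}\le k-0.3907\sqrt k.$$

The ratio is at least $1+0.167/\sqrt k\ge1+1/(12\sqrt j)$. ∎

### A.3 Proof of Theorem 4

The mean of $e^{-sZ(t)}$ is constant in $t$. Balancing its drift against its jumps gives $\beta s\,\mathbb E[Ze^{-sZ}]=(1-e^{-\alpha s})\,\mathbb E[\lambda e^{-sZ}]$. So, for $s>0$,

$$-\frac d{ds}\ln\mathbb Ee^{-sZ}=\frac{\lambda_0(1-e^{-\alpha s})}{\beta s-1+e^{-\alpha s}}. \tag{13}$$

Let $V(\tau)=\mathbb P(A_1>\tau)$. Conditioning on $Z(-\tau)$ gives

$$V(\tau)=e^{-\lambda_0\tau}\,\mathbb Ee^{-wZ/\beta},\qquad \mathbb E[\lambda;A_1>\tau]=-V'(\tau).$$

By (13),

$$r(\tau):=-\frac{V'(\tau)}{V(\tau)}=\frac{\lambda_0}{q(w)}. \tag{14}$$

Thus $A_1$ has density $Vr$, and the TTL $\tau$ has miss rate $V(\tau)r(\tau)$. It follows that

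$$\mathbb E[\lambda\mid A_1=\tau]=-\frac{(Vr)'}{Vr}=r-\frac{r'}r=h(\tau).$$

The value of $h(0)$ follows from $q(0)=1-n$ and $q'(0)=n-n^2/2$.

For monotonicity, let $Y\ge\alpha$ be the excitation just after a typical request. Its law is given by $\mathbb Ef(Y)=\mathbb E[\lambda f(Z+\alpha)]/\bar\lambda$. Put $\Lambda_Y(u)=\lambda_0u+Y(1-e^{-\beta u})/\beta$. Decomposing by the latest request gives, for $g\ge0$,

$$\mathbb E\,g(A_1,\lambda)=\bar\lambda\,\mathbb E\int_0^\infty g(u,\lambda_0+Ye^{-\beta u})\,e^{-\Lambda_Y(u)}\,du. \tag{15}$$

Let $\mathbb E_\tau$ denote expectation under the law of $Y$ reweighted by $e^{-\Lambda_Y(\tau)}$ and normalized. Then

$$h(\tau)=\lambda_0+e^{-\beta\tau}\,\mathbb E_\tau Y. \tag{16}$$

By the likelihood ratio comparison, $\mathbb E_\tau Y$ is nonincreasing in $\tau$. So $h$ decreases strictly to $\lambda_0$, and Lemma 1 gives the three cases. ∎

Equation (15) also shows that $\lambda$ and $h(A_1)$ have no atoms, so Lemma 9 applies to the process (1).

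### A.4 Proof of Lemma 5

**Part 1.** Let $U_1,U_2,\dots$ be independent and uniform on $[0,\alpha]$, with partial sums $S_i$. Let $W=S_K$, where $K\ge0$ is independent of them and $\mathbb P(K\ge i)=n^i$. By (13),

$$-\frac d{ds}\ln\mathbb Ee^{-s\lambda}=\frac{\lambda_0}{1-n\,\mathbb Ee^{-sU_1}}=\bar\lambda\,\mathbb Ee^{-sW}. \tag{17}$$

We bound the tail of $W$ by the classical martingale proof of Lundberg's inequality. Put $g=\alpha/\theta=2(1-n)$. Since $g/(e^g-1)\ge1-g/2=n$, we have $n\,\mathbb Ee^{U_1/\theta}\le1$. So $n^ie^{S_i/\theta}$ is a supermartingale. Stopping it at the first index $\nu$ with $S_\nu>y$ gives

$$\mathbb P(W>y)=\mathbb E\,n^\nu\le e^{-y/\theta}.$$

We may therefore couple $W\le\tilde W$, where $\tilde W$ is exponential with mean $\theta$.

Take a Poisson process of pairs $(W_i,\tilde W_i)$ with mean measure $\bar\lambda\,y^{-1}\,\mathbb P(W\in dy,\tilde W\in d\tilde y)$ on $\{y>0\}$. Since $\bar\lambda\,\mathbb P(W=0)=\lambda_0$, integrating (17) shows that $X=\lambda_0+\sum_iW_i$ has the law of $\lambda$. Modify this sum in two ways:

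- Replace each $W_i$, independently, by $\tilde W_i$ with probability $W_i/\tilde W_i$, and by $0$ otherwise.
- Replace $\lambda_0$ by the sum of an independent Poisson process with mean measure $\bar\lambda\,\tilde y^{-1}\,\mathbb P(W=0,\tilde W\in d\tilde y)$. This sum has mean $\lambda_0$.

The result has conditional mean $X$ given the original pairs. It is a Poisson sum with mean measure $\bar\lambda\,\tilde y^{-1}\mathbb P(\tilde W\in d\tilde y)=k\,\tilde y^{-1}e^{-\tilde y/\theta}d\tilde y$, so it has the law of $G$. Jensen's inequality gives $\mathbb E\min(c,G)\le\mathbb E\min(c,\lambda)$.

**Part 2.** We first show that $r(\tau)\le\tilde r(\tau)$ when $w\le\frac12$. We have $\tilde r(\tau)=\lambda_0/(1-n+\alpha\tau/2)$. By (14), the claim is therefore

$$\frac{q(w)-1+n}{n}\ge-\tfrac12\ln(1-w).$$

The left side satisfies

$$\frac{q(w)-1+n}{n}=1-(1-w)\frac{e^{nw}-1}{nw}\ge1-(1-w)\frac{e^w-1}{w}=\sum_{i\ge1}\frac{i\,w^i}{(i+1)!}\ge\frac w2+\frac{w^2}3+\frac{w^3}8.$$

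It remains to check that $\big(-\ln(1-w)-w\big)/(2w^2)\le\frac13+\frac w8$ on $[0,\frac12]$. The left side is a power series with positive coefficients, hence convex. At the two endpoints the inequality reads $\frac14\le\frac13$ and $2\ln2-1\le\frac{19}{48}$, and both hold.

Integrating $r\le\tilde r$ gives $V(\tau)\ge\tilde V(\tau)$. For $c\ge\tilde r(\tau)$, the Hawkes cost $c-V(c-r)$ is then at most $c-\tilde V(c-\tilde r)$, which is the mixed Poisson cost.

**Part 3.** Here $\alpha=2(1-n)$, $\beta=\alpha/n$ and $\lambda_0=k(1-n)$ all tend to $0$. The expression (17) is bounded by $k$ and tends to $k/(1+s)$. So $\lambda$ and $Z$ converge in distribution to $G$, and $C_\infty\to\tilde C_\infty$.

Let $f(u)$ be the density of $(A_1,\dots,A_j)$ at $u=(u_1,\dots,u_j)$, and let $f^+(u)=h_j(u)f(u)$. By Lemma 1, $C_j=\int\min(cf,f^+)\,du$.

Condition on the excitation $z$ at time $-u_j$, which has the law of $Z$. Then $f(u)$ is the expectation of the product of the intensities at the $j$ specified requests, times $\exp(-\int_{-u_j}^0\lambda(t)\,dt)$. The formula for $f^+(u)$ has one more factor, the intensity at time $0$.

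Along this path the intensity stays between $ze^{-\beta u_j}$ and $z+\lambda_0+j\alpha$. So the two integrands converge, uniformly in $z\ge0$, to the bounded continuous functions $z^je^{-zu_j}$ and $z^{j+1}e^{-zu_j}$. Hence

$$f(u)\to\mathbb E[G^je^{-Gu_j}],\qquad f^+(u)\to\mathbb E[G^{j+1}e^{-Gu_j}].$$

These limits are the corresponding quantities for the mixed Poisson process. Fatou's lemma gives $\liminf C_j\ge\tilde C_j$. ∎

### A.5 Proof of Lemma 6

Write $\tau=\tau_1$, so that $h(\tau)=c>\lambda_0$. Given $Y$, the optimal window is

$$\sigma=\frac1\beta\max\Big\{0,\ \ln\frac Y{c-\lambda_0}\Big\}. \tag{18}$$

By (15), the optimal policy has miss rate $\bar\lambda\,\mathbb Ee^{-\Lambda_Y(\sigma)}$, and the TTL has miss rate $\bar\lambda\,\mathbb Ee^{-\Lambda_Y(\tau)}$. The first divided by the second is $\mathbb E_\tau e^{\Lambda_Y(\tau)-\Lambda_Y(\sigma)}$.

Put $\xi=Ye^{-\beta\tau}/(c-\lambda_0)$. By (16), $\mathbb E_\tau\xi=1$. It therefore suffices to prove the pointwise bound

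$$e^{\Lambda_Y(\tau)-\Lambda_Y(\sigma)}\ge0.8+0.44\,\frac c\beta\,(1-\xi). \tag{19}$$

**Case $\sigma>0$.** Here $\xi=e^{\beta(\sigma-\tau)}$, so

$$\Lambda_Y(\tau)-\Lambda_Y(\sigma)=-\frac{\lambda_0}\beta\ln\xi+\frac{c-\lambda_0}\beta(1-\xi)\ge\frac c\beta(1-\xi).$$

The minimum of $e^z-0.44z$ over real $z$ is $0.44(1-\ln0.44)>0.8$. This gives (19).

**Case $\sigma=0$.** Put $a=\lambda_0/\beta$ and $y=e^{n/2}\in[1,\sqrt e]$. Since $Y\ge\alpha$ and $\beta\tau\ge\ln2$, the left side of (19) is at least $2^ay$.

At $w=\frac12$ we have $q=2-y$ and $(1-w)q'=2(y-1)-y\ln y\le y-1$. As $h$ is decreasing, $c/\beta\le(a+y-1)/(2-y)$. Since $\xi\ge0$, it suffices to show that

$$2^ay\ge0.8+0.44\,\frac{a+y-1}{2-y}.$$

The left side is linear in $y$ and the right side is convex, so we need only check $y=1$ and $y=\sqrt e$. Both cases follow from $2^a\ge0.98+0.76a$. This in turn follows from $2^a\ge1+0.69a+0.24a^2$. ∎

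### A.6 Proof of Theorem 7

Let $N$ be the number of requests in $[-L,0)$. Put $\Lambda=\int_{-L}^0\lambda(t)\,dt$ and $M=N-\Lambda$.

The choice of $L$ gives $\omega(e^{\beta L}-1)=\beta$. So the requests before time $-L$ contribute equally to $\lambda$ and to $\omega\Lambda$. Collecting the remaining terms shows that (7) can be written as

$$\hat\lambda=\lambda+\omega M.$$

For $u\ge0$ we have $\lambda(-u)\le e^{\beta u}\lambda$. Integrating over $[0,L]$ gives

$$\omega\Lambda\le\lambda,\qquad\text{and hence}\qquad\omega N\le\hat\lambda. \tag{20}$$

If $A_j\le L$, then $\hat\lambda\ge\omega j=c$ and the policy caches. Otherwise (7) involves only $A_1,\dots,A_{j-1}$. So the policy has memory $j$.

The variable $M$ is the terminal value of the compensated counting martingale started at time $-L$. Let $M'$ be its terminal value when it is stopped as the compensator reaches $j$. Let $M''$ be its terminal value when it is stopped at the $j$th request. Both have mean zero. Put $\hat C=\mathbb E\min(c,\hat\lambda)$. By the martingale isometry and (20),

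$$\mathbb E[M'^2]=\mathbb E\min(\Lambda,j)\le\frac{C_\infty}\omega,\qquad \mathbb E[M''^2]=\mathbb E\min(N,j)\le\frac{\hat C}\omega.$$

On $\{\lambda<c\}$, (20) gives $\Lambda<j$, so $M=M'$. Also $\mathbb P(\lambda\ge c)\le C_\infty/c$. By Cauchy–Schwarz,

$$\hat C\le\mathbb E[\hat\lambda;\lambda<c]+c\,\mathbb P(\lambda\ge c)=C_\infty-\omega\,\mathbb E[M';\lambda\ge c]\le\big(1+\sqrt{\omega/c}\big)\,C_\infty.$$

On $\{\hat\lambda<c\}$, (20) gives $N<j$, so $M=M''$. Also $\mathbb P(\hat\lambda\ge c)\le\hat C/c$. The cost of the policy is therefore

$$\mathbb E[\lambda;\hat\lambda<c]+c\,\mathbb P(\hat\lambda\ge c)=\hat C+\omega\,\mathbb E[M'';\hat\lambda\ge c]\le\big(1+\sqrt{\omega/c}\big)\,\hat C.$$

Since $\omega/c=1/j$, the two bounds give the result. ∎

### A.7 Proof of Theorem 2

The lower bounds follow from Lemma 5(3) together with Lemma 3(2) and 3(3). The upper bound on $\rho_j$ is Theorem 7. It remains to prove $\rho_1\le\rho^*$.

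Fix a process (1), and let $\rho=\sup_cC_1(c)/C_\infty(c)$. We may assume $\rho>1$. Take a maximizing $c$ from Lemma 9, and let $\tau=\tau_1$ be its optimal TTL. The ratio equals $1$ when $c\le\lambda_0$, so $c>\lambda_0$ and $\tau<\infty$.

**Case $\beta\tau\ge\ln2$.** By Lemma 9, $\rho$ is the ratio of the two miss rates. Lemma 6 gives $\rho\le5/4<\rho^*$.

**Case $\beta\tau<\ln2$.** Keep the two policies, the TTL $\tau$ and $\mathbf 1\{\lambda>c\}$, but evaluate them at the memory price $c'=\tilde h(\tau)$. Let $T$ be the cost of the TTL at this price. By Lemma 9, $T$ is exactly $\rho$ times the cost of the other policy. So $T\ge\rho\,C_\infty(c')$.

By (4), $\tau$ is the optimal TTL for the mixed Poisson process at price $c'$, and $c'\ge\tilde r(\tau)$. Applying Lemma 5(2), Lemma 3(1) and Lemma 5(1) in turn,

$$\rho\,C_\infty(c')\le T\le\tilde C_1(c')\le\rho^*\,\tilde C_\infty(c')\le\rho^*\,C_\infty(c').$$

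Hence $\rho\le\rho^*$. ∎

### A.8 Proof of Proposition 8

Take the limit in Lemma 5(3), with $k$ and $c$ fixed. Throughout, $\bar\lambda=k$ and $C_\infty\le\min(k,c)$.

**Part 1.** The probability $\mathbb P(Y>2c)\ge(2c/k)\,\mathbb P(Z>2c)$ stays bounded away from zero. Since $\beta\to0$, (18) gives $\mathbb E\sigma\to\infty$. For each fixed $u$ we have $V(u)\to(1+u)^{-k}$. So the occupancy of the TTL $\mathbb E\sigma$ tends to $1$. The limit inferior of its ratio is at least $c/k$, which can be made arbitrarily large.

**Part 2.** Eventually $\lambda_0+j\alpha<c$. The truncated policy then never caches, and it costs $k$. Its ratio is at least $k/c$, which can also be made arbitrarily large. ∎
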